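\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\oP}{$\mathcal{P}$\xspace}
\newcommand{\oN}{$\mathcal{N}$\xspace}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\CGG}{\textsc{Closed Geodetic Game}\xspace}
\newcommand{\HD}{\textsc{Hackendot}\xspace}
\newcommand{\RG}{\textsc{Request Game}\xspace}
\newcommand{\lovesme}{\textsc{She Loves Me-She Loves Me Not}\xspace}
\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\sk}{sk}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[theorem]

\title{The Closed Geodetic Game: the complexity of optimal play on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \CGG, two players take turns selecting a vertex of a graph that lies on no shortest path between vertices selected earlier, and the last player to move wins. On trees, the winner and the Sprague-Grundy value can be computed efficiently.

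Dailly, Gahlawat and Myint call a play \emph{optimal} if the winning player wins as quickly as possible while the losing player resists as long as possible. We ask whether optimal play can be computed efficiently too. We prove that deciding whether it lasts at most a given number of moves is PSPACE-complete, even on trees of diameter at most~12 with no vertex selected in advance. The same hardness holds for von Neumann's \HD, whose winning strategy has been known since 1980.

On the positive side, we characterize the connected block graphs on which optimal play selects every vertex, and we recognize them in polynomial time. We also compute the Sprague-Grundy value of a block graph in linear time on a word RAM, improving the known quadratic bound.
\end{abstract}

\section{Introduction}

\subsection{Geodetic games and their length}

For a set $S$ of vertices of a graph $G$, the \emph{geodetic closure} $(S)$ consists of the vertices lying on a shortest path with both ends in $S$. Games based on this notion go back to Harary~\cite{harary}. In \CGG, due to Buckley and Harary~\cite{closed}, the set $S$ starts empty and each move adds to it a vertex outside $(S)$. The player whose move makes $(S)=V(G)$ wins.

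Buckley and Harary determined the winner on several families of graphs. Ara\'ujo \emph{et al.}~\cite{araujo} solved trees by computing their Sprague-Grundy values. Dailly, Gahlawat and Myint~\cite{dgm} then obtained a quadratic-time algorithm for block graphs and a polynomial-time algorithm for cacti.

These algorithms tell a player how to win, but the convention of~\cite{dgm} asks for more: the winner should be fast and the loser slow. This convention matters in their study of \lovesme situations, where all the vertices end up selected. On a star with at least two leaves, for example, the centre is selected because one player insists on it, and not because the rules require it. The convention also attaches a number to every graph, namely the size of the geodetic set built by two optimal players. This suggests the following question: \textbf{on a graph where we know how to win, can we compute how long the game lasts, and play optimally?} We show that, unless $\mathrm{P}=\mathrm{PSPACE}$, the answer is already negative for trees.

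\subsection{Remoteness, \HD and other related work}

The length of optimal play in an impartial game is known as its \emph{remoteness}; see Smith~\cite{smith} and~\cite{ww}. Recent work on it concerns games played with heaps~\cite{bgmv,slow,wythoff}. The closest result to ours is by Boros, Gurvich, Makino and Vyalyi~\cite{bgmv}: the remoteness of Moore's Nim is NP-hard to compute, although the winner is easy to find. In a similar spirit, Burke, Ferland and Teng~\cite{bft} proved that Sprague-Grundy values are PSPACE-hard for \textsc{Undirected Geography}, whose outcomes are easy. In our case both the outcomes and the Sprague-Grundy values take linear time, while the remoteness is PSPACE-hard.

Hardness results are also known for convexity games. The hull game, where the convex hull replaces $(S)$, is PSPACE-complete on general graphs~\cite{araujo,costa}. Costa, Almeida and Sampaio~\cite{costa} report that an optimization variant of \CGG has been proved PSPACE-hard, and list the corresponding question for the hull game as open. On trees the two games coincide, and we know of no earlier hardness result for either of them there.

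Our starting point is that, after one move on a block graph, \CGG becomes von Neumann's \HD. That game was solved by \'Ulehla~\cite{ulehla} (see also~\cite{ww}). Lemma~\ref{lem-levels} below is essentially his solution. We include a proof because we need a description of \emph{all} winning moves.

\subsection{Game definitions}

A position is \oN if the player to move has a winning strategy, and \oP otherwise. A move is \emph{winning} if it leads to a \oP position. The Sprague-Grundy value $\gr(P)$ of a position $P$ is the $\mex$ (least missing nonnegative integer) of the values of its options. It vanishes exactly on \oP positions, and the value of a disjoint sum is the bitwise XOR, written $\oplus$, of the values of its terms~\cite{ww}.

The \emph{length} $\ell(P)$ is $0$ if $P$ has no option. Otherwise,
\[
\ell(P)=\begin{cases}
1+\min\{\ell(P') : P' \text{ is a $\mathcal P$ option of } P\} & \text{if $P$ is $\mathcal N$,}\\
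1+\max\{\ell(P') : P' \text{ is an option of } P\} & \text{if $P$ is $\mathcal P$.}
\end{cases}
\]
A move attaining this minimum or maximum is \emph{optimal}. The length is even exactly on \oP positions. For a graph $G$, we write $\gr(G)$ and $\ell(G)$ for the position of \CGG in which nothing is selected.

\HD is played on a rooted forest $F$. The \emph{root path} of a vertex $x$ consists of $x$ and its ancestors. Playing $x$ deletes its root path, and each vertex that loses its parent becomes a root. We denote the resulting forest by $F^x$, and we say that the move \emph{skips} the proper ancestors of $x$. Optimal play skips
\[
\sk(F)=|F|-\ell(F)
\]
vertices in total, where $|F|$ is the number of vertices of $F$.

From a \oP position, we call the player to move \emph{Loser} (he) and the other one \emph{Winner} (she). A \emph{round} is a move of Loser followed by a winning reply. For a nonempty \oP forest, the definition of $\ell$ becomes
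\begin{equation}\label{eq-sk}
\sk(F)=\min_x\,\max_y\,\bigl(\kappa(x,y)+\sk((F^x)^y)\bigr),
\end{equation}
where $x$ ranges over the vertices of $F$, $y$ ranges over the winning moves of $F^x$, and $\kappa(x,y)$ is the number of vertices skipped in the round.

Finally, $F_1+F_2$ is the disjoint union of two forests, $kF$ is the union of $k$ copies of $F$, and $[F]$ is the tree obtained by adding a new root whose children are the roots of $F$. The forest of proper descendants of a vertex $v$ is denoted by $D(v)$.

\subsection{Structure of the paper}

Section~\ref{sec-general} relates block graphs to rooted forests and describes the winning moves. Section~\ref{sec-loves} characterizes the connected block graphs on which optimal play selects every vertex, which answers a question of~\cite{dgm} for this class. Section~\ref{sec-linear} gives the linear-time algorithm for their Sprague-Grundy values. Our main result, the PSPACE-completeness of deciding whether $\ell(T)\le K$ for a tree $T$ of diameter at most~12, is proved in Section~\ref{sec-hard}. Its proof depends only on Section~\ref{sec-general}.

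\section{General results on block graphs and rooted forests}
\label{sec-general}

A \emph{block graph} is a graph whose blocks are cliques. In a connected block graph $G$, shortest paths are unique, and every inner vertex of a shortest path separates its two ends. The shortest paths starting at a vertex $r$ form a spanning tree rooted at $r$. Let $F(G,r)$ be the rooted forest obtained from this tree by deleting $r$.

\begin{lemma}\label{lem-hackendot}
On a connected block graph $G$, \CGG after the first move $r$ is \HD on $F(G,r)$.
\end{lemma}

\begin{proof}
Let $S$ contain $r$, and let $z\neq r$ be an inner vertex of the shortest path between $s,t\in S$. Since $z$ separates $s$ from $t$, it separates $r$ from one of them. Hence $(S)$ is the union of the shortest paths from $r$ to the vertices of $S$. Selecting $x$ therefore makes exactly $x$ and its remaining ancestors unavailable.
\end{proof}

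We now assign a \emph{level} $\lambda(v)$ to each vertex of a rooted forest, starting from the leaves. A vertex is \emph{visible} in a forest if its level is greater than the levels of all its proper ancestors in that forest. Set
\[
\lambda(v)=\mex\{\lambda(u): u \text{ is visible in } D(v)\},
\qquad
\gamma(F)=\bigoplus_{u \text{ visible in } F}2^{\lambda(u)}.
\]
The level of a vertex depends only on its descendants, so it does not change during play. The \emph{peak} of a move $x$ is the first vertex of maximum level on the root path of $x$, starting from the root. It is always visible.

\begin{lemma}[after \'Ulehla~\cite{ulehla}]\label{lem-levels}
Let $F$ be a rooted forest.
\begin{enumerate}
\item[(i)] If the peak $u$ of $x$ has level $j$, then the visible vertices of level at least $j$ in $F^x$ are those of $F$, except for $u$.
\item[(ii)] If $u$ is visible of level $j$ and $0\le t<2^j$, then some move $x$ with peak $u$ satisfies $\gamma(F^x)\equiv t \pmod{2^j}$.
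\item[(iii)] We have $\gr(F)=\gamma(F)$. If this value is nonzero and its leading bit is bit $j$, then the peaks of the winning moves are exactly the visible vertices of level $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) No other vertex of the root path of $x$ has level $j$, since the first one after $u$ would be visible in $D(u)$. Let $z$ be a vertex of $F^x$ of level at least $j$. Deleting ancestors of level less than $\lambda(z)$ does not affect the visibility of $z$. So we only have to consider a descendant $z$ of $u$ of level exactly $j$. Such a vertex is not visible in $D(u)$, so it has a proper ancestor of level at least $j$ in $D(u)$. This ancestor is not deleted, and $z$ is visible neither in $F$ nor in $F^x$.

(ii) We use induction on $j$. If $\gamma(F^u)\equiv t\pmod{2^j}$, take $x=u$. Otherwise, let $i<j$ be the highest bit below $j$ on which $\gamma(F^u)$ and $t$ differ. Some vertex $u'$ of level $i$ is visible in $D(u)$, and hence in $F^u$. By induction, $F^u$ has a move $x$ with peak $u'$ after which the bits below $i$ agree with those of $t$. By (i), this move flips bit $i$ and preserves the higher bits. As $x$ is a descendant of $u$, we have $F^x=(F^u)^x$, and the peak of $x$ in $F$ is $u$.

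(iii) By (i), a move whose peak has level $j$ flips bit $j$ of $\gamma$ and preserves the higher bits. In particular, no move preserves $\gamma$. If $g<\gamma(F)$, the highest bit on which these numbers differ is set in $\gamma(F)$, so there is a visible vertex of that level. By (ii), each such vertex is the peak of a move $x$ with $\gamma(F^x)=g$. Induction on $|F|$ gives $\gr=\gamma$, and the case $g=0$ gives the last statement.
\end{proof}

A forest is \emph{decreasing} if every non-root vertex has smaller level than its parent. Equivalently, the levels of the children of each vertex $v$ form the set $\{0,\dots,\lambda(v)-1\}$. In such a forest only the roots are visible. We call a level \emph{unbalanced} if the number of roots of that level is odd.

\begin{corollary}\label{cor-descent}
A decreasing forest is \oP if and only if no level is unbalanced. If it is \oN, its winning moves are exactly the vertices at which the following \emph{descent} can stop:
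\begin{enumerate}
\item Delete any root of the highest unbalanced level.
\item While the current forest has an unbalanced level, take the highest one, and delete any child of the last deleted vertex that has this level. Such a child always exists.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement is Lemma~\ref{lem-levels}(iii). By the same lemma, the winning moves lie in the trees whose root $w$ has the highest unbalanced level. If $F^w$ is \oP, then $w$ is winning and its proper descendants are not, since they lead to options of $F^w$. Otherwise, the winning moves of $F$ in this tree are the winning moves of $F^w$ that lie in $D(w)$. All unbalanced levels of $F^w$ are below $\lambda(w)$, and $w$ has children of all these levels, so we can repeat the argument.
\end{proof}

\begin{lemma}\label{lem-super}
If $F_1$ and $F_2$ are \oP, then $\sk(F_1+F_2)\ge\sk(F_1)+\sk(F_2)$.
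\end{lemma}

\begin{proof}
If Loser plays in $F_i$, an optimal reply within $F_i$ is also a winning reply in the sum. The inequality follows from~\eqref{eq-sk} by induction on $|F_1|+|F_2|$.
\end{proof}

\section{\lovesme situations}
\label{sec-loves}

Optimal play selects all the vertices of a complete graph or a star~\cite{dgm}, and the authors of~\cite{dgm} ask which other graphs behave in this way. For block graphs, this amounts to recognizing the forests with $\sk(F)=0$.

For $i<\lambda(v)$, let $V_i(v)$ be the set of vertices of level $i$ that are visible in $D(v)$. By induction on $j$, call two distinct vertices $v,w$ of level $j$ \emph{compatible} if, for every $i<j$, the set $V_i(v)\cup V_i(w)$ has even size and its elements are pairwise compatible. In particular, any two vertices of level $0$ are compatible. A forest is \emph{uniform} if any two distinct visible vertices of the same level are compatible.

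\begin{theorem}\label{thm-uniform}
A \oP forest $F$ satisfies $\sk(F)=0$ if and only if it is uniform.
\end{theorem}

\begin{proof}
We use induction on $|F|$, the empty forest being trivial. Observe that if two roots $v,w$ of level $j$ are deleted, then all other visible vertices stay visible, and the newly visible vertices are exactly those of the sets $V_i(v)\cup V_i(w)$ for $i<j$.

Assume that $F$ is uniform, and let $j$ be the least level of a visible vertex. All visible vertices of level $j$ are roots, and Loser plays one of them, $v$. By Lemma~\ref{lem-levels}, the peak of any winning reply is another root $w$ of level $j$. By the observation and the compatibility of $v$ and $w$, the forest $(F^v)^w$ is \oP and uniform. No option of this forest is \oP, so the reply is $w$ itself. The round skips nothing, and induction gives $\sk(F)=0$.

Assume now that two visible vertices $a,b$ of the same level are incompatible. If Loser plays a non-root, he skips a vertex, so suppose that he plays a root $v$ of level $j$. Winner chooses a visible vertex $w\ne v$ of level $j$ as follows. If $v\in\{a,b\}$, she takes the other vertex of this pair. Otherwise she takes $w\notin\{a,b\}$, which is possible because each level has an even number of visible vertices. By Lemma~\ref{lem-levels}, she has a winning reply with peak $w$. If it skips a vertex, we are done. Otherwise, $w$ is a root and $F'=(F^v)^w$ is \oP.

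If $v\notin\{a,b\}$, then $a$ and $b$ are still visible in $F'$. If $\{v,w\}=\{a,b\}$, then each set $V_i(v)\cup V_i(w)$ has even size, because both $F$ and $F'$ are \oP. One of these sets must then contain an incompatible pair. In both cases $F'$ is not uniform, so $\sk(F')>0$ by induction. Hence $\sk(F)>0$ by~\eqref{eq-sk}.
\end{proof}

\begin{corollary}
Optimal play selects every vertex of a connected block graph $G$ if and only if one of the following holds:
\begin{itemize}
\item $G$ is \oN, and $F(G,r)$ is uniform for every winning first move $r$;
\item $G$ is \oP, and for some vertex $r$, every winning move of $F(G,r)$ is a root whose deletion leaves a uniform forest.
\end{itemize}
This can be tested in polynomial time.
\end{corollary}

\begin{proof}
Unfold the definition of $\ell(G)$ for one move in the first case and for two moves in the second, then apply Lemma~\ref{lem-hackendot} and Theorem~\ref{thm-uniform}. Winning moves are recognized by computing $\gamma$. Compatibility can be tabulated for all pairs of vertices by increasing level.
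\end{proof}

\section{Sprague-Grundy values of block graphs}
\label{sec-linear}

We work on a word RAM, where addition and bitwise operations on $O(\log n)$ bits take constant time.

\begin{theorem}\label{thm-linear}
The Sprague-Grundy value of a block graph for \CGG can be computed in linear time.
\end{theorem}

\begin{proof}
The values of the components can be combined with $\oplus$, so let $G$ be connected, with $n$ vertices. For a forest $F$, let $\beta(F)$ be the bitwise OR of the numbers $2^{\lambda(u)}$ over its visible vertices $u$. For a disjoint union, $\beta$ is obtained by OR and $\gamma$ by XOR.

The level of the root of $[F]$ is the lowest zero bit of $\beta=\beta(F)$, and this root hides exactly the visible vertices of lower level. With $\wedge$ and $\neg$ denoting bitwise operations, we get
\[
\beta([F])=\beta+1,\qquad
\gamma([F])=\bigl(\gamma(F)\wedge(\beta+1)\bigr)\oplus\bigl((\beta+1)\wedge\neg\beta\bigr).
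\]
By induction $\gamma(F)\le\beta(F)\le|F|$. So the pair $(\beta,\gamma)$ is updated in constant time when we take a union of two forests or add a root.

Consider the incidence tree between the vertices and the blocks of $G$. It has $O(n)$ nodes and is computed in linear time. For a vertex $v$ in a block $A$, define recursively
\[
\Phi(A\to v)=\sum_{u\in A\setminus\{v\}}\Phi(u\to A),
\qquad
\Phi(v\to A)=\Bigl[\ \sum_{A'\ni v,\ A'\ne A}\Phi(A'\to v)\Bigr].
\]
Then $F(G,r)=\sum_{A\ni r}\Phi(A\to r)$ for every vertex $r$.

Root the incidence tree anywhere. Compute the pairs $(\beta,\gamma)$ of the forests $\Phi$ first for the arcs directed towards the root, and then for the opposite arcs. At a node of degree $d$, all the sums omitting one term are obtained in time $O(d)$ from prefix and suffix sums. This gives all the values $\gamma(F(G,r))$ in time $O(n)$. By Lemmas~\ref{lem-hackendot} and~\ref{lem-levels}, their $\mex$ is $\gr(G)$.
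\end{proof}

\section{Optimal play on trees}
\label{sec-hard}

In a forest with many components, Loser decides in which order they are played. We therefore start from an auxiliary game in which the order of the rounds is free.

\subsection{A game of requests}

An instance of \RG consists of a finite set $Q$ of \emph{resources}, subsets $Z_1,\dots,Z_L$ of $Q$, and a list of $m\ge1$ \emph{requests}, each of which is a nonempty subset of $\{1,\dots,L\}$. In each round, \emph{Customer} (he) picks an unused request $R$ and an index $s\in R$. Then \emph{Supplier} (she) must remove a resource of $Z_s$ that has not been removed before. Supplier wins if she serves all $m$ requests, and Customer wins otherwise.

Letting one player choose the order of pairs of variables is also a feature of the \textsc{Paired SAT} game of Gledel, Oijid, Tavenas and Thomass\'e~\cite{gott}. We give a direct reduction, in which Supplier may stop assigning values provided that she predicts one of Customer's choices.

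\begin{lemma}\label{lem-request}
Deciding whether Supplier wins \RG is PSPACE-hard.
\end{lemma}

\begin{proof}
Deciding the truth of a formula $\forall x_1\exists y_1\cdots\forall x_n\exists y_n\,\varphi$, with $\varphi$ in 3-CNF, is PSPACE-complete~\cite{sm}. Given such a formula, take as resources the triples $(i,a,c)$ with $1\le i\le n$, $a\in\{0,1\}$ and $c\in\{0,1,\bot,\mathsf g_0,\mathsf g_1\}$. We describe each request by the sets that it allows Customer to choose.

For $1\le i\le n$, the request $R_i$ allows two sets, one for each bit $a$, consisting of the five resources $(i,a,c)$. Thus Customer chooses $a$, which we read as the value of $x_i$, and Supplier gives an \emph{answer} $c$. An answer in $\{0,1\}$ is a value for $y_i$, the answer $\mathsf g_b$ is a guess that $x_{i+1}=b$, and $\bot$ is an abstention.

One more request, the \emph{audit}, allows all sets of the following forms:
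\begin{enumerate}
\item[(A1)] $\{(1,a,\bot)\}$, and $\{(i,a,c),(i+1,a',\bot)\}$ with $i<n$ and $c\in\{0,1\}$;
\item[(A2)] $\{(n,a,\mathsf g_b)\}$, and $\{(i,a,\mathsf g_b),(i+1,1-b,c)\}$ with $i<n$ and $c$ arbitrary;
\item[(A3)] $\{(i,a_i,c_i): i\in I_C\}$, where $I_C$ is the set of indices of the variables of a clause $C$, all $c_i$ are in $\{0,1\}$, and the values $x_i=a_i$, $y_i=c_i$ falsify $C$.
\end{enumerate}
Since $|I_C|\le3$, the instance has polynomial size. Call a set \emph{exhausted} when all its resources have been removed.

Suppose that the formula is false. Customer asks $R_1,R_2,\dots$ in order, and follows a winning strategy of the universal player as long as the answers are in $\{0,1\}$. If all $n$ answers are of this kind, a set (A3) is exhausted. Otherwise, let $R_i$ receive the first other answer. If it is $\bot$, a set (A1) is exhausted. If it is $\mathsf g_b$, a set (A2) is exhausted, either at once when $i=n$, or after Customer asks $R_{i+1}$ with the bit $1-b$. In every case he wins by choosing an exhausted set in the audit.

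Suppose that the formula is true. Until the audit, Supplier answers $R_i$ by the first applicable rule:
\begin{enumerate}
\item if $i<n$ and $R_{i+1}$ has already been asked, with the bit $b$, she answers $\mathsf g_b$;
\item if $R_1,\dots,R_{i-1}$ have all received answers in $\{0,1\}$, she follows a fixed winning strategy of the existential player;
\item she answers $\bot$.
\end{enumerate}
Rule~2 is applied to an initial segment of the indices, in increasing order, so no set (A3) is exhausted. All guesses are correct and none is made at $R_n$, so no set (A2) is exhausted. Rule~3 never applies to $R_1$. Moreover, if rule~2 is applied to $R_i$ with $i<n$, then $R_{i+1}$ has not been asked yet, and rule~3 will not apply to it. So no set (A1) is exhausted either.

Supplier can therefore serve the audit whenever it comes. Any set chosen after the audit still contains at least four resources, so she wins.
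\end{proof}

\subsection{Trees of bounded diameter}

\begin{theorem}\label{thm-main}
Given a tree $T$ and an integer $K$, deciding whether $\ell(T)\le K$ for \CGG is PSPACE-complete. This holds even if $T$ has diameter at most~12 and has exactly one winning first move.
\end{theorem}

\begin{proof}
A play has at most $|V(T)|$ moves, so the recursion defining $\ell$ can be evaluated in polynomial space. For hardness, take an instance of \RG. By adding a resource that lies in no set if necessary, we may assume that $m+|Q|$ is even. We first build a \oP forest $F$, then bound $\sk(F)$ from below and from above, and finally deal with the first move.

\medskip
\noindent\textbf{The construction.}
Let $W=3Lm+1$, and let $M>14m$ be an even integer, for instance $M=16m$. We start with five small trees:
\[
B_0=[\emptyset],\quad B_1=[B_0],\quad B_1^+=[2B_0],\quad B_2=[B_0+B_1],\quad B_2^+=[2B_0+B_1].
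\]
Let $U=2B_0+2B_1+2B_2$. For nonnegative integers $p_1,p_2$, define
\begin{align*}
X(p_1,p_2)&=[U+p_1MB_1+p_2MB_2], & X^*&=X(0,W),\\
Y(p_1,p_2)&=[U+p_1MB_1+p_2MB_2+2X^*], & Y^*&=Y(0,W).
\end{align*}
The roots of the copies of $X^*$ and $Y^*$ are called \emph{bonus vertices}. Indices of sets are encoded by the trees
\[
Y_s=Y(2s,\,L-s)\quad(1\le s\le L),\qquad X_t=X(2L-2t,\,t)\quad(0\le t\le L).
\]
For each request $R$ and each resource $q$, define the \emph{request tree} and the \emph{resource tree}
\begin{align*}
T_R&=\Bigl[\,U+2X^*+e_RY^*+\sum_{s\in R}Y_s\Bigr],\\
T_q&=\Bigl[\,2B_0+2LMB_1^++WMB_2^++2Y^*+e_qX_0+\sum_{t\,:\,q\in Z_t}X_t\Bigr].
\end{align*}
Here $e_R,e_q\in\{1,2\}$ are chosen so that $e_R+|R|$ and $e_q+|\{t:q\in Z_t\}|$ are odd.

All these trees are decreasing, and the roots of $B_i$ and $B_i^+$ have level $i$. The following table describes the other roots. We will use it in every application of Corollary~\ref{cor-descent}.
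\begin{center}
\begin{tabular}{c|c|c}
tree & level of the root & levels with an odd number of children\\\hline
$X(p_1,p_2)$ & 3 & none\\
$Y(p_1,p_2)$ & 4 & none\\
$T_R$ & 5 & level 4 only\\
$T_q$ & 5 & level 3 only
\end{tabular}
\end{center}

Let $F$ be the union of the $m$ request trees and the $|Q|$ resource trees. Let $T$ be the unrooted tree underlying $[F]$, and let $r$ be the added vertex. Levels decrease along root paths of $F$, so every vertex is within distance~6 of $r$, and $T$ has diameter at most~12. It has $O((m+|Q|)LWM)$ vertices.

A \emph{state} is a union of an even number of components of $F$. Every state is \oP, and $F$ itself is a state. We also read a state as a position of \RG, whose unused requests and remaining resources are those whose trees are present.

\medskip
\noindent\textbf{What a round leaves behind.}
For a forest $J$, let $n_i(J)$ and $n_i^+(J)$ be the numbers of components equal to $B_i$ and $B_i^+$ as rooted trees, and set
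\[
\mu(J)=\min\{n_1(J),n_1^+(J)\}+\min\{n_2(J),n_2^+(J)\}.
\]
The next two claims show that $\mu$ measures what Winner gains from the small trees released in a round.

\begin{claim}\label{clm-lower}
If $I$ is a state and $J$ is any \oP forest, then $\sk(I+J)\ge\sk(I)+\mu(J)$.
\end{claim}

\begin{proof}
For $i\in\{1,2\}$, the forest $B_i+B_i^+$ is \oP, so its length is even. It has an odd number of vertices, and hence $\sk(B_i+B_i^+)\ge1$. The forest $J$ is the union of $\mu(J)$ such pairs and a remainder, which is also \oP. We conclude by Lemma~\ref{lem-super}.
\end{proof}

\begin{claim}\label{clm-upper}
Let $I$ be a state, and let $J$ be a \oP forest whose components are all of the form $B_i$, $B_i^+$, $X(p_1,p_2)$ or $Y(p_1,p_2)$. Then $\sk(I+J)\le\sk(I)+\mu(J)$.
\end{claim}

\begin{proof}
We use induction on $|J|$. If $J$ is nonempty, Loser plays a root $v$ of $J$ of minimum level $j\le4$. Winner's descent begins at another root $w$ of level $j$, which also lies in $J$. Once $v$ and $w$ are deleted, the roots of level less than $j$ are exactly their children.

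If the two trees are $B_j$ and $B_j^+$, in either order, then only level $0$ is unbalanced. The descent stops at a leaf child of $w$, and the round skips one vertex. In all other cases no level is unbalanced, the reply is $w$, and the round skips nothing.

The remaining part $J'$ of $J$ satisfies the hypothesis of the claim. No new component is of the form $B_i^+$, so by the minimality of $j$, the terms of $\mu$ with index $i<j$ remain zero. The terms with $i>j$ are unchanged. If $j\in\{1,2\}$, the term with $i=j$ does not increase, and it decreases by one when a vertex is skipped. Thus every winning reply satisfies $\kappa+\mu(J')\le\mu(J)$, and the claim follows from~\eqref{eq-sk}.
\end{proof}

The encoding of the indices was chosen so that, for $1\le s\le L$ and $0\le t\le L$,
\begin{equation}\label{eq-test}
\min\{2s+(2L-2t),\,2L\}+\min\{(L-s)+t,\,W\}=3L-|s-t|.
\end{equation}
So a round that deletes the roots of $Y_s$, of a resource tree and of $X_t$ is best for Winner when $t=s$. She will play the part of Supplier, and the bonus vertices will force Loser to play the part of Customer.

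\medskip
\noindent\textbf{The strategies of the two players.}

\begin{claim}\label{clm-supplier}
If Supplier wins from a state $I$ with $k$ request trees, then $\sk(I)\ge3LMk$.
\end{claim}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Let $k\ge1$. Since Supplier wins, $I$ also contains a resource tree. Let $x$ be any move of Loser, in a tree with root $v$. Winner will reply by a descent from the root $w$ of another component of $I$. The resulting position is $I'+J$, where $I'$ is the state formed by the untouched trees and $J$ is what remains of the two others. As $I'+J$ and $I'$ are \oP, so is $J$. By~\eqref{eq-sk} and Claim~\ref{clm-lower}, it suffices to obtain $\sk(I')+\mu(J)\ge3LMk$.

A root path contains at most one child of each vertex. Hence, if the round deletes the root of $X(p_1,p_2)$ or $Y(p_1,p_2)$, at least $p_iM$ of the copies of $B_i$ attached to that root become components of $J$, thanks to the spare copies in $U$. Similarly, deleting the root of a resource tree releases at least $WM-1$ copies of $B_2^+$. So if the round deletes both a bonus vertex and the root of a resource tree, then
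\begin{equation}\label{eq-bonus}
\mu(J)\ge WM-1\ge3LMm\ge3LMk.
\end{equation}
There are three cases.
\begin{enumerate}
\item \emph{The root path of $x$ contains a bonus vertex.} Winner chooses $w$ so that one of $v,w$ is the root of a request tree and the other is the root of a resource tree. She completes the descent arbitrarily, and~\eqref{eq-bonus} applies.

\item \emph{The root path of $x$ contains no bonus vertex and no vertex of level~4.} Winner chooses $w$ in the same way. After $w$ is deleted, the roots of level~4 are all the children of $v$ and $w$ of that level, and their number is odd. She can therefore continue with the root of a copy of $Y^*$ attached to $w$. She then completes the descent, and~\eqref{eq-bonus} applies again.

\item \emph{The root path of $x$ contains a vertex of level~4, but no bonus vertex.} Then $v$ is the root of some $T_R$, and the path passes through the root of $Y_s$ for some $s\in R$. It contains no vertex of level~3, since the level-3 children of the root of $Y_s$ are bonus vertices. Let $q\in Z_s$ be a winning answer of Supplier to $(R,s)$, and let $w$ be the root of $T_q$. After $w$ is deleted, levels~5 and~4 are balanced and level~3 is not. Winner continues with the root of $X_s$, which is a child of $w$ because $q\in Z_s$, and completes the descent. All the copies of $B_1^+$ and $B_2^+$ attached to $w$ are released, so $\mu(J)\ge3LM$ by~\eqref{eq-test}. Supplier wins from $I'$, so $\sk(I')\ge3LM(k-1)$ by induction.\qedhere
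\end{enumerate}
\end{proof}

\begin{claim}\label{clm-customer}
Every state $I$ with $k$ request trees satisfies $\sk(I)\le(3LM+14)k$. If Customer wins from $I$, then $\sk(I)\le(3LM+14)k-M$.
\end{claim}

\begin{proof}
We use induction on the number of components of $I$, the empty state being trivial. We give a move for Loser and list all winning replies using Corollary~\ref{cor-descent}. Each of them leaves a position $I'+J$ to which Claim~\ref{clm-upper} applies. Call $\kappa+\mu(J)$ the \emph{cost} of the reply. By~\eqref{eq-sk}, $\sk(I)$ is at most the maximum, over these replies, of the cost plus $\sk(I')$.

If $k=0$, Customer does not win. Loser plays the root of a resource tree. The descent begins at the root of another resource tree and stops there. Nothing is skipped and $n_1(J)=n_2(J)=0$, so the cost is $0$.

If $k\ge1$, Loser picks a request tree $T_R$ of $I$ and an index $s\in R$, following a winning strategy of Customer if there is one. He plays the root of $Y_s$ in $T_R$, which skips one vertex. There are two kinds of replies.
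\begin{enumerate}
\item[(a)] \emph{The descent begins at the root of another request tree.} Level~4 is then unbalanced, so the descent continues with a child of level~4. After this all levels are balanced. We have $\kappa=2$ and $n_1^+(J)=n_2^+(J)=0$, so the cost is~2.

\item[(b)] \emph{The descent begins at the root of a resource tree $T_q$.} Only level~3 is then unbalanced, so the descent continues with the root of some $X_t$, where $t=0$ or $q\in Z_t$. After this all levels are balanced. We have $\kappa=2$, and three copies of $U$ are released, so
\begin{align*}
n_1(J)&=(2s+2L-2t)M+6, & n_1^+(J)&=2LM,\\
n_2(J)&=(L-s+t)M+6, & n_2^+(J)&=WM.
\end{align*}
By~\eqref{eq-test}, the cost is at most $(3L-|s-t|)M+14$.
\end{enumerate}
In both cases the cost is at most $3LM+14$, and $I'$ has at most $k-1$ request trees. This proves the first bound.

Moreover, the cost is at most $3LM+14-M$ unless the reply is of kind (b) with $t=s$. In that case $q\in Z_s$, because $s\ge1$, and the round is a legal round of \RG. If Customer wins from $I$, he then also wins from $I'$. The second bound follows by induction.
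\end{proof}

\noindent\textbf{The first move.}

\begin{claim}\label{clm-first}
The vertex $r$ is the only winning first move on $T$.
\end{claim}

\begin{proof}
The move $r$ is winning because $F(T,r)=F$ is \oP. Let $r'\ne r$, let $F'=F(T,r')$, and let $P$ be the root path of $r$ in $F'$. The children of $r$ in $F'$ are the roots of the components of $F$ that do not contain $r'$, so their number is odd. Every vertex of $F'$ outside $P$ has the same descendants as in $F$. Hence its level is at most~5, with equality exactly for the children of $r$.

If all vertices of $P$ have level less than~5, then the visible vertices of level~5 are the children of $r$, and $\gamma(F')\neq0$. Otherwise, let $u$ be the vertex of $P$ closest to $r$ among those of level at least~5. The children of $r$ are visible in $D(u)$, so $\lambda(u)\ne5$. The maximum level $j$ on $P$ is therefore at least~6. All vertices of level $j$ lie on $P$, so exactly one of them is visible, and again $\gamma(F')\ne0$.
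\end{proof}

By Lemma~\ref{lem-hackendot} and Claim~\ref{clm-first}, we have $\ell(T)=1+\ell(F)=|V(T)|-\sk(F)$. Set $K=|V(T)|-3LMm$. Claims~\ref{clm-supplier} and~\ref{clm-customer}, applied to the state $F$, give
\begin{equation}\label{eq-gap}
\ell(T)\le K \ \text{ if Supplier wins},\qquad \ell(T)\ge K+M-14m>K\ \text{ if Customer wins}.
\end{equation}
The theorem now follows from Lemma~\ref{lem-request}.
\end{proof}

\begin{corollary}
Deciding whether $\ell(F)\le K$ for \HD is PSPACE-complete, even on rooted forests of height at most~5.
\end{corollary}

\begin{proof}
The forest $F$ above has height at most~5, and $\ell(F)=\ell(T)-1$. Membership in PSPACE holds as before.
\end{proof}

\begin{corollary}
Fix $0<\varepsilon\le1$. Unless $\mathrm{P}=\mathrm{PSPACE}$, neither of the following tasks can be performed in polynomial time for \CGG on $n$-vertex trees $T$ of diameter at most~12:
\begin{enumerate}
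\item finding an optimal move in a given position;
\item estimating $\ell(T)$ with additive error at most $n^{1-\varepsilon}$.
\end{enumerate}
\end{corollary}

\begin{proof}
An algorithm for the first task can be used for both players, and the resulting play has exactly $\ell(T)$ moves.

For the second task, the tree of Theorem~\ref{thm-main} has $n\le AM$ vertices, where $A\ge1$ is polynomial in the size of the instance and does not depend on $M$. Choose an even $M>\max\{28m,(4A)^{1/\varepsilon}\}$ of polynomial size. The gap in~\eqref{eq-gap} is then at least $M/2>2(AM)^{1-\varepsilon}\ge2n^{1-\varepsilon}$, so the estimate decides \RG.
\end{proof}

\section{Future research}

On trees, finding a winning move is easy, while optimal play is PSPACE-hard. We do not know the smallest diameter at which hardness appears. Our trees also have vertices of very large degree, and the complexity of the length remains open on trees of bounded degree.

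Theorem~\ref{thm-uniform} recognizes the \oP forests on which no vertex is skipped, whereas the reduction asks about a large number of skipped vertices. It would be interesting to know whether the condition $\sk(F)\le k$ can be tested in polynomial time for each fixed $k$.

Finally, we excluded additive errors of order $n^{1-\varepsilon}$, but not a multiplicative error of $1+\varepsilon$. Does the length of optimal play on trees admit a polynomial-time approximation scheme?

\begin{thebibliography}{99}

\bibitem{araujo} S.~N. Ara\'ujo, J.~M. Brito, R.~Folz, R.~de Freitas, R.~M. Sampaio. Graph convexity impartial games: complexity and winning strategies. \emph{Theoretical Computer Science} 998 (2024), 114534.

\bibitem{ww} E.~R. Berlekamp, J.~H. Conway, R.~K. Guy. \emph{Winning Ways for Your Mathematical Plays}, second edition. A~K Peters, 2001--2004.

\bibitem{bgmv} E.~Boros, V.~Gurvich, K.~Makino, M.~Vyalyi. Computing remoteness functions of Moore, Wythoff, and Euclid's games. \emph{International Journal of Game Theory} 53 (2024).

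\bibitem{closed} F.~Buckley, F.~Harary. Closed geodetic games for graphs. \emph{Congressus Numerantium} 47 (1985), 131--138.

\bibitem{bft} K.~Burke, M.~Ferland, S.-H. Teng. Winning the war by (strategically) losing battles: settling the complexity of Grundy-values in Undirected Geography. FOCS 2021; arXiv:2106.02114.

\bibitem{costa} E.~Costa, L.~Almeida, R.~Sampaio. Hull games of induced path convexities in graphs. arXiv:2609.30302, 2026.

\bibitem{dgm} A.~Dailly, H.~Gahlawat, Z.~M. Myint. The Closed Geodetic Game: algorithms and strategies. arXiv preprint, 2024; short version at IWOCA 2025.

\bibitem{gott} V.~Gledel, N.~Oijid, S.~Tavenas, S.~Thomass\'e. On the complexity of Client-Waiter and Waiter-Client games. ICALP 2025.

\bibitem{slow} V.~Gurvich, D.~Martynov, V.~Maximchuk, M.~Vyalyi. On remoteness functions of exact slow $k$-NIM with $k+1$ piles. arXiv:2304.06498, 2023.

\bibitem{harary} F.~Harary. Convexity in graphs: achievement and avoidance games. \emph{Annals of Discrete Mathematics} 20 (1984), 323.

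\bibitem{wythoff} R.~S\'anchez Gal\'an, Y.~Xu. A remoteness formula for generalized Wythoff games. arXiv:2610.30427, 2026.

\bibitem{smith} C.~A.~B. Smith. Graphs and composite games. \emph{Journal of Combinatorial Theory} 1 (1966), 51--81.

\bibitem{sm} L.~J. Stockmeyer, A.~R. Meyer. Word problems requiring exponential time. STOC 1973, 1--9.

\bibitem{ulehla} J.~\'Ulehla. A complete analysis of von Neumann's Hackendot. \emph{International Journal of Game Theory} 9 (1980), 107--113.

\end{thebibliography}

\end{document}
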